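# Generalization Error of Relevant Subtask Learning with Many Tasks and Exponential-Family Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevant subtask learning complements a target data set with other tasks, each of which mixes target data with irrelevant data. For one supplementary task and $n$ samples, Yamazaki and Kaski gave the generalization error of maximum likelihood up to $O(1/n^2)$. We treat $L$ tasks of arbitrary sizes, each with its own mixing weight and irrelevant component. We assume compact parameter sets, a smooth target model with all moments, and an irrelevant model that is an exponential family on $\mathbb R^M$ with exponentially decaying tails, containing all or none of the target densities. For nondegenerate tasks whose total information is proportional to $n$, we construct an estimator whose error is their leading term plus $O(L/n^2)$, apart from a term exponentially small in the target sample size. There is no restriction on $L$. For a scalar target parameter, under a curvature condition, the order $L/n^2$ is optimal. In a Gaussian example with $C\sqrt n\le L\le n/C$, maximum likelihood has error at least of order $L^2/n^2$ and loses to single-task learning.

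## 1 Introduction

When training data for a problem are scarce, related data often exist in the form of many small collections. A measurement database holds many experiments with few samples each, and a recommender system has many users with short histories. Only part of each collection resembles the data we care about, and the rest differs from one collection to the next.

The relevant subtask model (RSM) describes each collection as a mixture of the target distribution and an irrelevant distribution of its own (Kaski & Peltonen, 2007; Peltonen et al., 2010). Yamazaki and Kaski (2008; 2009) derived the asymptotic generalization error of its maximum likelihood estimator and found it smaller than that of single-task learning. The 2008 analysis treats one supplementary task. It carries over to any fixed number of tasks, but not to a growing number, because every new task brings new parameters.

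This is the incidental parameter problem of Neyman and Scott (1948). With $L$ groups of size $m$, maximum likelihood generally has bias of order $1/m$, so its efficiency requires $L=o(m)$ (Li et al., 2003; Hahn & Newey, 2004). Higher-order corrections enlarge this range (Dhaene & Weidner, 2023; for average effects, Beyhum et al., 2026). In particular, Bonhomme et al. (2026) allow $L=o(m^q)$ for any fixed $q$. A restriction on $L$ can be avoided if there is an exactly unbiased estimating function. Conditional scores provide one when the nuisance parameter has a suitable sufficient statistic (Lindsay, 1982), which mixtures generally lack. Functional differencing searches for such functions (Bonhomme, 2012), but they need not exist or be efficient.

In this paper we construct an estimating function for RSM that is exactly unbiased and whose linear part is exactly the efficient score. The construction needs the irrelevant model to be an exponential family on $\mathbb R^M$, such as the Gaussians with unknown mean and covariance, together with the conditions of Section 2. This class is narrower than that of Yamazaki and Kaski. Within it, their formula extends to every $L$ with remainder $O(L/n^2)$. For tasks of size $m$ and a fixed proportion of target data, the relative loss is thus $O(1/m)$ however many tasks there are. For a scalar target parameter we prove a matching lower bound under a curvature condition.

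## 2 Relevant Subtask Learning

Write $f_a(x)$ for the target model and $g_b(x)$ for the irrelevant model, where $x\in\mathbb R^M$. They are defined on open sets $A^\circ\subset\mathbb R^d$ and $B^\circ\subset\mathbb R^e$. The true parameters lie in known compact subsets $A$ and $B$. Put
$$q_w=cf_a+(1-c)g_b,\qquad w=(a,\eta),\quad \eta=(b,c).$$
We observe independent data sets $D_1,\dots,D_L$, with $L\ge2$, $\#D_k=n_k\ge1$ and $n=\sum_k n_k$. The set $D_1$ is an i.i.d. sample from $f_{a^*}$. For $k\ge2$, $D_k$ is an i.i.d. sample from $q_{w_k}$, where $w_k=(a^*,\eta_k)$ and $\eta_k\in B\times[0,1]$ is unknown.

The symbol $\nabla$ denotes the gradient in $x$, and $\partial$ a derivative in parameters. The constants $C,\kappa>0$ may change from line to line, but never depend on $L$ or the $n_k$. A function of $x$ and a parameter is *tame* if it is $C^\infty$ in the parameter and each parameter derivative, including that of order zero, is bounded by a polynomial in $|x|$, locally uniformly in the parameter. We assume the following throughout.

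**(A1)** The densities $f_a$ are distinct, positive and $C^1$ in $x$, and $\ln f_a$ is tame. The supremum of $f_a$ over any compact set of parameters has finite moments of all orders. The Fisher information $I(a)$ is positive definite.

**(A2)** $g_b=\exp(T_0+\sum_{j=1}^e b_jT_j-\phi(b))$, where the $T_j(x)$ are $C^1$ with polynomially bounded gradients. Locally uniformly in $b$,
$$g_b(y+(t+u)v)\le Ce^{-\kappa u}g_b(y+tv)\qquad(|y|\le1,\ |v|=1,\ t,u\ge0).\tag{1}$$

**(A3)** Either every $f_a$ or no $f_a$ is proportional to a function $\exp(T_0+\sum_j\theta_jT_j)$ with $\theta\in\mathbb R^e$.

Condition (1) holds if the $g_b$ are log-concave, since the ratio of the two density values is then largest at $t=0$.

Consider the space of vector fields
$$\mathcal V_a=\operatorname{span}\{f_a\nabla T_1,\dots,f_a\nabla T_e,\ \nabla f_a-f_a\nabla T_0\}.$$
By (A3) its dimension does not depend on $a$. We call $w\in A^\circ\times B^\circ\times(0,1)$ *regular* if $g_b\nabla T_1,\dots,g_b\nabla T_e$ are linearly independent modulo $\mathcal V_a$. This implies $f_a\ne g_b$.

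For example, let both models be the Gaussian family, with known or unknown covariance. Then every $w$ with $0<c<1$ and $f_a\neq g_b$ is regular, because a linear dependence would make $f_a/g_b$ a rational function. For a logistic location target and a Gaussian irrelevant model on $\mathbb R$, a comparison of the tails shows that every $w$ with $0<c<1$ is regular.

Let $J(w)$ be the Fisher information of $q_w$. Its block $J_{\eta\eta}$ is invertible at a regular point. Indeed, the $b$-scores are linearly independent, so a dependence among the $\eta$-scores would give $f_a/g_b=\beta_0+\sum_j\beta_jT_j$. Then $\sum_j\beta_jg_b\nabla T_j=\nabla f_a-f_a\nabla\ln g_b\in\mathcal V_a$. This forces $\beta_1=\dots=\beta_e=0$ and $f_a=g_b$, a contradiction.

We can therefore define the efficient score and its covariance:
$$s_w=\partial_a\ln q_w-J_{a\eta}J_{\eta\eta}^{-1}\partial_\eta\ln q_w,\qquad \tilde J(w)=J_{aa}-J_{a\eta}J_{\eta\eta}^{-1}J_{\eta a}.$$
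The function $s_w$ is tame. It is centered and orthogonal to the $\eta$-scores, so
$$\int s_wf_a=\int s_wg_b=0,\qquad\int s_w\,\partial_{b_j}g_b=0,\qquad\int s_w(\partial_aq_w)^\top=\tilde J(w).\tag{2}$$

We compare three methods, continuing the numbering of Yamazaki and Kaski (2008).

**(M1) Single-task learning.** Maximize the likelihood of $D_1$ over $a\in A$.

**(M3) RSM with maximum likelihood.** Maximize the likelihood of all data over $a\in A$ and $\eta_2,\dots,\eta_L\in B\times[0,1]$.

**(M5) RSM with unbiased estimating functions.** Solve the equation constructed in Section 3.1.

## 3 Analysis of the Generalization Error

The generalization error of an estimator $\hat a$ is
$$G=E\left[\int f_{a^*}\ln\frac{f_{a^*}}{f_{\hat a}}\right],$$
and $G_i$ denotes that of M$i$. For a set $\mathcal K$ of regular supplementary tasks, let
$$K_{\mathcal K}=\frac1n\Big(n_1I(a^*)+\sum_{k\in\mathcal K}n_k\tilde J(w_k)\Big).$$
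We write $K$ when $\mathcal K=\{2,\dots,L\}$. Our main result is the following.

**Theorem 1** *Assume (A1)–(A3). Fix a compact set $S\subset A\times B\times(0,1)$ of regular points and a number $\lambda>0$. There are constants $m_0,C,\kappa$ and a method M5, depending only on the models, $A$, $B$, $S$ and $\lambda$, with the following property. Let $L$, the sizes and the true parameters be arbitrary, and put $\mathcal K=\{k\ge2:w_k\in S,\ n_k\ge m_0\}$. If all eigenvalues of $K_{\mathcal K}$ are at least $\lambda$, then*
$$G_5\le\frac1{2n}\mathrm{Tr}[I(a^*)K_{\mathcal K}^{-1}]+C\Big(\frac L{n^2}+e^{-\kappa n_1}\Big).\tag{3}$$
*If in addition every $w_k$ lies in $S$, then*
$$\Big|G_5-\frac1{2n}\mathrm{Tr}[I(a^*)K^{-1}]\Big|\le C\Big(\frac L{n^2}+e^{-\kappa n_1}\Big).\tag{4}$$

For $L=2$ and $n_1=\alpha n$, block inversion turns (4) into the formula of Yamazaki and Kaski for $G_3$, including its remainder $O(1/n^2)$. The target sample may also be much smaller. If the other tasks supply the eigenvalue condition, $n_1\ge(2/\kappa)\ln n$ suffices to absorb the exponential term. In (3), tasks outside $S$ may be singular, for example with $c_k\in\{0,1\}$ or $g_{b_k}=f_{a^*}$. The method is not told which tasks these are.

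**Corollary 1** *Let $n_1=\alpha n$ with $0<\alpha<1$ fixed, and take $\lambda$ to be $\alpha$ times the least eigenvalue of $I$ over $A$. Then $G_5\le d/(2\alpha n)+CL/n^2$ for all task parameters. If all $w_k\in S$ and $\tilde J$ vanishes nowhere on $S$, there is $\kappa>0$ such that $G_5\le d/(2\alpha n)-\kappa/n$ whenever $L\le\kappa n$.*

Since $d/(2\alpha n)$ is the leading term of $G_1$, the advantage over single-task learning persists when the task sizes are a sufficiently large constant. The next result shows that the remainder in (4) has the right order.

**Theorem 2** *Assume (A1)–(A3) and $d=1$. Let $w_0=(a_0,b_0,c_0)$ be regular and satisfy the curvature condition*
$$\int s_{w_0}\,\partial_{b_1}^2g_{b_0}\ne0,\tag{5}$$
*where $\partial_{b_1}$ is the derivative in the first coordinate of $b$. Fix $\alpha>0$, a neighborhood $\mathcal N$ of $w_0$ consisting of regular points, and a compact set $A^+\subset A^\circ$. For all $L$, all sizes with $n_1\ge\alpha n$, and every estimator with values in $A^+$, there are true parameters with all $w_k\in\mathcal N$ such that*
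$$G\ge\frac{I(a^*)}{2nK}+\frac{\kappa L-C}{n^2}.$$

Finally, maximum likelihood does not satisfy (4).

**Theorem 3** *Let $f_a=N(a,1)$ and $g_b=N(b,1)$. Then (5) holds at every regular point. Let $A$ and $B$ be compact intervals, and fix a regular $w^*$ in the interior of $A\times B\times[0,1]$. Suppose that $n_1=\alpha n$ with $0<\alpha<1$ fixed, and that all supplementary tasks have parameter $w^*$ and equal sizes. Then, for $C\sqrt n\le L\le n/C$,*
$$G_3\ge\kappa L^2/n^2>G_1.$$

### 3.1 Construction of the method

The score $s_w$ is biased when computed at a wrong value of $b$. We first show that a correction linear in the true $b$ removes its bias under the irrelevant model. The proof solves an equation of the type introduced by Stein (1972), using the integral formula of Bogovskii (1979).

**Lemma 1** *For regular $w=(a,b,c)$ there is a tame $d\times e$ matrix function $t_w(x)$ such that*
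$$\int\big[s_w-t_w(\bar b-b)\big]g_{\bar b}=0\qquad\text{for all }\bar b\in B^\circ.\tag{6}$$
*Moreover, $\int t_wg_b=0$.*

*Proof.* Let $F$ be one coordinate of $s_wg_b$, so that $\int F=0$. With $y$ uniform on the unit ball, define
$$V(x)=E_y\Big[(x-y)\int_1^\infty F(y+\tau(x-y))\,\tau^{M-1}d\tau\Big].$$
Put $R=|x-y|$ and $v=(x-y)/R$. The substitution $\tau R=R+u$ gives
$$|V(x)|\le E_y\Big[R^{1-M}\int_0^\infty|F(x+uv)|(R+u)^{M-1}du\Big].$$
Here $|F|$ is at most a polynomial times $g_b$, and $\sup_xE_yR^{1-M}<\infty$. By (1), $|V|$ is also at most a polynomial times $g_b$. The same estimate applies to every $w$-derivative of $F$ and justifies differentiation under the integral. Hence $V/g_b$ is tame.

Let $\rho$ be $C^1$ with compact support. Substituting $x'=y+\tau(x-y)$ and then $\sigma=1/\tau$, we get
$$\int V\cdot\nabla\rho=E_y\int F(x')\int_0^1(x'-y)\cdot\nabla\rho(y+\sigma(x'-y))\,d\sigma\,dx'=\int F\rho.$$
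The last step uses that the inner integral is $\rho(x')-\rho(y)$ and that $\int F=0$.

The identity extends to $\rho=g_{\bar b}/g_b$. To see this, multiply $\rho$ by expanding smooth cutoffs and note that all integrands are dominated by a polynomial times $g_{\bar b}$. For this $\rho$ we have $\nabla\rho=\rho\sum_j(\bar b_j-b_j)\nabla T_j$. Thus (6) holds if the corresponding row of $t_w$ has entries $V\cdot\nabla T_j/g_b$. Differentiating (6) at $\bar b=b$ and using (2) gives $\int t_wg_b=0$. ∎

Next we show that, given $a$, the nuisance parameter is a rational function of finitely many moments. The starting point is the integration by parts behind score matching (Hyvärinen, 2005).

**Lemma 2** *The regular points form an open set. There are a bounded vector function $u(x)$, an open set $A'\supset A$, and polynomials $Q_0,Q_b,Q_c$ in $z$, with values in $\mathbb R,\mathbb R^e,\mathbb R$ and coefficients smooth in $a\in A'$, with the following property. At $z=z(w):=\int uq_w$,*
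$$Q_b=Q_0\,b,\qquad Q_c=Q_0\,c\qquad\text{for all }w\in A'\times B\times[0,1],\tag{7}$$
*and $Q_0\ne0$ if $w\in S$.*

*Proof.* Take finitely many smooth, compactly supported vector fields $U_i$. Let $u$ consist of the functions
$$u_{i0}=\operatorname{div}U_i+U_i\cdot\nabla T_0,\qquad u_{ij}=U_i\cdot\nabla T_j\quad(1\le j\le e).$$
For a $C^1$ density $p$, let $Y(p)$ be the matrix $(\int u_{ij}p)$. Denote its column $j=0$ by $Y_0(p)$ and the remaining block by $Y_+(p)$. The entries of $Y_0(p)$ equal $-\int U_i\cdot(\nabla p-p\nabla T_0)$. Hence $Y(g_b)\binom1b=0$, and
$$Y(q_w)\tbinom1b=c\,Y(f_a)\tbinom1b.\tag{8}$$

We choose the fields so that:

1. $\operatorname{rank}Y(f_a)=\dim\mathcal V_a$ on a neighborhood $A'$ of $A$;
2. $\operatorname{rank}[Y(f_a),Y_+(g_b)]=\dim\mathcal V_a+e$ on $S$;
3. $Y(f_a)\binom1b\ne0$ on $S$.

At a single point each condition can be met by finitely many fields, because test fields separate continuous vector fields. For the third condition, note that the entries are $-\int U_i\cdot f_a\nabla\ln(f_a/g_b)$ and that $f_a\ne g_b$. The stated ranks are the largest possible, and $\dim\mathcal V_a$ is constant. So each condition persists near the point and when further fields are added. Compactness now gives one finite family. The same argument for the second condition shows that regularity is an open property.

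Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $Y(f_a)$. It is smooth in $a\in A'$, since the rank is constant. Regard $z$ as a matrix $Y=[Y_0,Y_+]$, and put
$$\delta=\det(Y_+^\top\Pi Y_+),\qquad\beta=-\operatorname{adj}(Y_+^\top\Pi Y_+)\,Y_+^\top\Pi Y_0,\qquad y=Y(f_a)\tbinom\delta\beta.$$
At $z=z(w)$, equation (8) gives $\Pi Y_0+\Pi Y_+b=0$. Hence $\beta=\delta b$, and then (8) gives $Y\binom\delta\beta=cy$. So (7) holds with
$$Q_0=\delta|y|^2,\qquad Q_b=|y|^2\beta,\qquad Q_c=\delta\,y^\top Y\tbinom\delta\beta.$$
On $S$, the matrix $\Pi Y_+=(1-c)\Pi Y_+(g_b)$ has rank $e$, so $\delta\ne0$. The third condition then gives $y\ne0$. ∎

The two lemmas combine into a kernel of fixed order. Its argument $z'$ will be a preliminary estimate, and unbiasedness does not depend on the accuracy of that estimate.

**Lemma 3** *There is a symmetric $\mathbb R^d$-valued kernel $h(x_1,\dots,x_r;a,z')$, smooth in $(a,z')$, each of whose $(a,z')$-derivatives of order zero or more is uniformly bounded by some $C\sum_i(1+|x_i|)^C$. There is also a weight $\omega(w)\in[0,1]$, equal to 1 on $S$ and vanishing outside a compact set of regular points. For $w=(a,\eta)\in A'\times B\times[0,1]$ and independent $X_i\sim q_w$,*
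$$E\,h(X_1,\dots,X_r;a,z')=0\quad\text{for every }z',\tag{9}$$
$$r\,E\,h(x,X_2,\dots,X_r;a,z(w))=\omega(w)s_w(x),\tag{10}$$
$$E\,(\partial_ah)(X_1,\dots,X_r;a,z(w))=-\omega(w)\tilde J(w).\tag{11}$$
*The right sides are read as zero when $\omega(w)=0$.*

*Proof.* For a regular $w'=(a,b',c')$, put $\bar t=\int t_{w'}f_a$. Define the following polynomial in $z$, where the $Q$'s are evaluated at $(z,a)$:
$$P(x,z;w')=Q_0^2\,s_{w'}(x)-\big(Q_0\,t_{w'}(x)-Q_c\,\bar t\,\big)(Q_b-Q_0b').$$
Let $w=(a,b,c)$ have the same $a$. By (7), (2) and (6),
$$\int P(x,z(w);w')\,q_w\,dx=Q_0^2\Big[c\int s_{w'}f_a+(1-c)\int\big(s_{w'}-t_{w'}(b-b')\big)g_b\Big]=0.\tag{12}$$

When $w'=w$, we have $P(x,z(w);w)=Q_0^2s_w(x)$. Also $\int t_wq_w=c\bar t$ by Lemma 1, so for every $z$,
$$\int P(x,z;w)\,q_w\,dx=(Q_c-Q_0c)\,\bar t\,(Q_b-Q_0b).\tag{13}$$
Both outer factors vanish at $z(w)$. Hence the $z$-derivative of (13) vanishes there too.

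Let $\mathcal O$ be the open set of pairs $(a,z')$ such that $a\in A'$, $Q_0\ne0$ and $w':=(a,Q_b/Q_0,Q_c/Q_0)$ is regular, the polynomials now being evaluated at $(z',a)$. Choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $\mathcal O$, equal to 1 on $\{(a,z(w)):w\in S\}$. Put $\omega(w)=\chi(a,z(w))$. If $\omega(w)>0$ and $z'=z(w)$, then $w'=w$ by (7).

Let $r-1$ bound the degree of $P$ in $z$. In $P(x_1,z;w')$, replace each monomial $z_{j_1}\cdots z_{j_l}$ by $u_{j_1}(x_2)\cdots u_{j_l}(x_{l+1})$. Average over the permutations of $x_1,\dots,x_r$, and multiply by $\chi(a,z')/Q_0(z',a)^2$. Call the result $h$, and set $h=0$ outside $\mathcal O$. The bounds on $h$ follow from tameness and the compact support of $\chi$.

Equation (9) is (12). If $\omega(w)=0$, both sides of (10) vanish. Otherwise its left side equals
$$\frac{\omega(w)}{Q_0^2}\Big[P(x,z;w)+\Big(\partial_z\int P(\cdot,z;w)q_w\Big)(u(x)-z)\Big]_{z=z(w)}=\omega(w)s_w(x).$$
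To get (11), differentiate (9) in $a$ with $\eta$ and $z'$ fixed, and apply (10) and (2). ∎

**Definition of M5.** Discard the supplementary tasks with $n_k<m_0$, where $m_0\ge2r$ is chosen below. Split each remaining $D_k$ into two halves whose sizes differ by at most one. For a half $H$, let $H'$ be the other half and let $\bar u_{H'}$ be the mean of $u$ over $H'$. Let $\mathcal U_H(a,z')$ be the average of $h(\cdot;a,z')$ over all $r$-element subsets of $H$. Using the halves in both roles, as in Schick (1986), put
$$\psi_k(a)=\sum_H\#H\cdot\mathcal U_H(a,\bar u_{H'}),\qquad\psi_1(a)=\sum_{x\in D_1}\partial_a\ln f_a(x),\qquad\Phi=\frac1n\sum_k\psi_k.$$

The target data select the root. Let $\rho>0$ be a small constant, also chosen below. By compactness and (A1), there are finitely many events whose probabilities uniformly separate all pairs $a,a'\in A$ with $|a-a'|\ge\rho$. Let $\tilde a\in A$ minimize the largest discrepancy between these probabilities and their frequencies in $D_1$. Hoeffding's inequality gives
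$$\Pr(|\tilde a-a^*|>\rho)\le Ce^{-\kappa n_1}.\tag{14}$$
The estimator $\hat a$ is a measurable minimizer of $|\Phi(a)|$ over $|a-\tilde a|\le2\rho$.

### 3.2 Proof of Theorem 1 and Corollary 1

Sums over $k$ run over the retained tasks. For $k\ge2$ write $\omega_k=\omega(w_k)$, $\tilde J_k=\tilde J(w_k)$, $z_k=z(w_k)$ and $\sigma_k=\omega_ks_{w_k}$. Set $\omega_1=1$ and $\tilde J_1=I=I(a^*)$. All moments of the observations are bounded uniformly in the true parameters.

We use a standard bound (Korolyuk & Borovskich, 1994). Let $p\ge2$. A U-statistic of fixed order in $m$ i.i.d. observations differs from the sum of its mean and its linear Hoeffding term by a variable whose $L^p$ norm is at most $C_p/m$ times that of the kernel.

*Step 1: one task.* Fix $k\ge2$ and $j\in\{0,1,2\}$, and let $\theta_{kj}(z')=E\,\partial_a^jh(\cdot;a^*,z')$. Expand $\partial_a^j\mathcal U_H(a^*,\bar u_{H'})$ to first order about $z_k$. Both $\bar u_{H'}-z_k$ and $\partial_{z'}\partial_a^j\mathcal U_H(a^*,z_k)-\partial_{z'}\theta_{kj}(z_k)$ are $O(n_k^{-1/2})$ in every $L^p$. Therefore
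$$\partial_a^j\mathcal U_H(a^*,\bar u_{H'})=\partial_a^j\mathcal U_H(a^*,z_k)+\partial_{z'}\theta_{kj}(z_k)(\bar u_{H'}-z_k)+O_{L^p}(1/n_k).$$
The U-statistic bound now gives
$$\partial_a^j\psi_k(a^*)=n_k\theta_{kj}(z_k)+X_{kj}+R_{kj},\qquad\|R_{kj}\|_p\le C_p.\tag{15}$$
Here $X_{kj}$ is a sum over $D_k$ of centered functions of single observations, with bounded moments. The same representation holds for $k=1$, with zero remainder.

By (9), $\theta_{k0}\equiv0$ and $E\psi_k(a^*)=0$ exactly. By (10), $X_{k0}=\sum_{x\in D_k}\sigma_k(x)$. By (11),
$$E\,\partial_a\psi_k(a^*)=-n_k\omega_k\tilde J_k+O(1).\tag{16}$$

We also need
$$\operatorname{Cov}\psi_k(a^*)=n_k\omega_k^2\tilde J_k+O(1).\tag{17}$$
For this it suffices to show $E[R_{k0}X_{k0}^\top]=O(1)$. Write $R_{k0}=\sum_HR_H$, where
$$R_H=\#H\cdot\mathcal U_H(a^*,\bar u_{H'})-\sum_{x\in H}\sigma_k(x).$$
Given $H'$, the variable $R_H$ is centered by (9). Consequently
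$$E[R_HX_{k0}^\top\mid H']=\#H\,\big(\Gamma(\bar u_{H'})-\Gamma(z_k)\big),\qquad\Gamma(z')=rE[h(X_1,\dots,X_r;a^*,z')\,\sigma_k(X_1)^\top],$$
where we used $\Gamma(z_k)=E\sigma_k\sigma_k^\top$. The function $\Gamma$ has bounded second derivatives, and $\bar u_{H'}$ has mean $z_k$ and covariance $O(1/n_k)$. So the expectation is $O(1)$, which proves (17). For $k=1$, (16) and (17) hold without remainder.

*Step 2: all tasks.* Put
$$Z_j=\partial_a^j\Phi(a^*)-E\,\partial_a^j\Phi(a^*),\qquad\Lambda=-E\,\partial_a\Phi(a^*),\qquad K^{(i)}=\frac1n\sum_kn_k\omega_k^i\tilde J_k\quad(i=1,2).$$
Then $Z_0=\Phi(a^*)$. In the order of positive semidefinite matrices, $K^{(2)}\preceq K^{(1)}$ and $K_{\mathcal K}\preceq K^{(1)}$. At most $\min(L,n/m_0)$ supplementary tasks are retained, so (16) and (17) give
$$\|\Lambda-K^{(1)}\|\le C\min(L/n,1/m_0),\qquad n\operatorname{Cov}Z_0=K^{(2)}+O(L/n).\tag{18}$$
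This $C$ does not depend on $m_0$. Choose $m_0$ so that $C/m_0\le\lambda/2$. Then $\|\Lambda^{-1}\|\le2/\lambda$.

By (15), the centered contribution of task $k$ to $nZ_j$ has $L^p$ norm $O(\sqrt{n_k})$. Its mixed third moments are $O(n_k)$. Indeed, a product of three $X$ terms has expectation $O(n_k)$ by independence, and Hölder's inequality bounds every product containing a remainder. Since the tasks are independent, the Marcinkiewicz–Zygmund inequality and the additivity of third central moments yield
$$\|Z_j\|_p\le C_pn^{-1/2},\qquad E[ZZ'Z'']=O(n^{-2})\tag{19}$$
for any entries $Z,Z',Z''$ of $Z_0$ and $Z_1$.

*Step 3: the root.* On a fixed compact neighborhood of $A$ inside $A'$, the derivatives of $\Phi$ up to order three are bounded by
$$W=\frac Cn\sum_k\sum_{x\in D_k}(1+|x|)^C.$$
Choose a constant $C_1\ge EW+1$. Then choose $\rho$ so that $3\rho C_1\le\lambda/8$ and the $3\rho$-neighborhood of $A$ lies in that compact set. Let $\mathcal E$ be the event
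$$|\tilde a-a^*|\le\rho,\qquad W\le C_1,\qquad\|Z_1\|\le\lambda/8,\qquad|Z_0|\le\lambda\rho/4.$$
We have $\|W-EW\|_p=O(n^{-1/2})$. Together with (14), (19) and Markov's inequality, this gives $\Pr(\mathcal E^c)\le C(n^{-4}+e^{-\kappa n_1})$.

On $\mathcal E$ we have $\|\partial_a\Phi+\Lambda\|\le\lambda/4$ throughout the ball $|a-a^*|\le3\rho$. Hence $a\mapsto a+\Lambda^{-1}\Phi(a)$ is $\frac12$-Lipschitz there, and it maps the ball $|a-a^*|\le\rho$ into itself. So $\Phi$ has exactly one zero in the larger ball, and that zero lies in the smaller ball. It is therefore $\hat a$. With $\Delta=\hat a-a^*$ and $\xi=\Lambda^{-1}Z_0$, we also have $|\Delta|\le2|\xi|$.

*Step 4: the error.* Put $\zeta=|Z_0|+\|Z_1\|+\|Z_2\|$, which is bounded on $\mathcal E$. On this event, Taylor expansion of $\Phi(\hat a)=0$ gives first $\Delta=\xi+O(\zeta^2)$, and then
$$\Delta=\xi+\Lambda^{-1}\Big(Z_1\xi+\tfrac12\big(E\,\partial_a^2\Phi(a^*)\big)[\xi,\xi]\Big)+O(\zeta^3).$$
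The Kullback–Leibler divergence is smooth by (A1). Thus, on $\mathcal E$,
$$\int f_{a^*}\ln\frac{f_{a^*}}{f_{\hat a}}=\tfrac12\xi^\top I\xi+\mathcal C(Z_0,Z_1)+O(\zeta^4),$$
where $\mathcal C$ is a cubic form with bounded deterministic coefficients. By (19), $E\mathcal C$ and $E\zeta^4$ are $O(n^{-2})$.

On $\mathcal E^c$ the divergence is bounded. By the Cauchy–Schwarz inequality, the quadratic and cubic terms contribute at most $Cn^{-1}\Pr(\mathcal E^c)^{1/2}$ on that event. Using (18), we obtain
$$G_5=\frac1{2n}\mathrm{Tr}\big[I(K^{(1)})^{-1}K^{(2)}(K^{(1)})^{-1}\big]+O\Big(\frac L{n^2}+e^{-\kappa n_1}\Big).$$
The matrix following $I$ is at most $(K^{(1)})^{-1}\preceq K_{\mathcal K}^{-1}$, which proves (3).

If every $w_k$ lies in $S$, then $K^{(1)}=K^{(2)}=K_{\mathcal K}$. Moreover, $K-K_{\mathcal K}$ is positive semidefinite and of size $O(m_0L/n)$. This proves (4). ∎

For Corollary 1, $K_{\mathcal K}\succeq\alpha I$ gives the eigenvalue condition and bounds the trace by $d/\alpha$. Also $e^{-\kappa\alpha n}=O(n^{-2})$. Under the additional assumptions, $K-\alpha I$ is positive semidefinite and bounded, with trace at least $(1-\alpha)\min_S\mathrm{Tr}\,\tilde J>0$. By compactness, $\mathrm{Tr}[IK^{-1}]$ is below $d/\alpha$ by a fixed amount. Now apply (4). ∎

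### 3.3 Proof of Theorem 2

We randomize each nuisance parameter between two nearby curves, and show that this destroys a fixed amount of Fisher information per task. Kumon and Amari (1984) studied a related curvature loss for a class of estimating equations. To cover all estimators, we adapt the proof of the van Trees inequality (Gill & Levit, 1995).

*Step 1: the loss in one task.* Let $\eta(a,\tau)$ solve
$$\partial_a\eta=-J_{\eta\eta}^{-1}J_{\eta a},$$
with initial value at $a_0$ obtained from $(b_0,c_0)$ by adding $\tau$ to the first coordinate. Along each curve, the score with respect to $a$ is $\sigma(x;a,\tau)=s_{(a,\eta(a,\tau))}(x)$. We restrict $|a-a_0|$ and $\tau$ to small fixed ranges, so that the curves stay in $\mathcal N$.

Differentiating $\int s_w\partial_{b_1}g_b=0$ and using (5) gives $\int(\partial_{b_1}s_w)(\partial_{b_1}g_b)\neq0$ at $w_0$. Since $\int\partial_{b_1}g_b=0$, the function $\partial_{b_1}s_w$ is not constant. Also $\int(\partial_\eta s_w)q_w=-\int s_w\partial_\eta q_w=0$. Hence, after shrinking the ranges, the difference $\gamma=\sigma(\cdot;a,\tau)-\sigma(\cdot;a,0)$ satisfies
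$$|E\gamma|\le C\tau^2,\qquad\operatorname{Var}\gamma\ge\kappa\tau^2,\qquad E\gamma^4\le C\tau^4$$
under $q_{(a,\eta(a,0))}$.

Consider a task of size $m$ and a small constant $\delta>0$. Let $p_0,p_1$ be its joint densities for $\tau=0$ and $\tau=\delta/\sqrt m$, and let $S_0,S_1$ be their scores in $a$. Under $p_0$,
$$E(S_1-S_0)^2\ge\kappa\delta^2,\qquad E(S_1-S_0)^4\le C\delta^4.$$
By the Paley–Zygmund inequality, the event $(S_1-S_0)^2\ge\kappa\delta^2/2$ has $p_0$-probability at least some $\varepsilon>0$, independent of $m$, $a$ and $\delta$. By Pinsker's inequality, the total variation distance between $p_0$ and $p_1$ is at most $C\delta$. Fix $\delta$ so that $C\delta\le\varepsilon/2$. The event then has mass at least $\varepsilon/2$ under $\min(p_0,p_1)$.

The Fisher information of $(p_0+p_1)/2$ equals
$$\frac12\int(p_0S_0^2+p_1S_1^2)-\frac12\int\frac{p_0p_1}{p_0+p_1}(S_1-S_0)^2.$$
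The first term is $m$ times the average of $\tilde J$ over the two curves. Since $p_0p_1/(p_0+p_1)\ge\frac12\min(p_0,p_1)$, the subtracted term is at least a constant $\kappa_1>0$.

Now let each supplementary task choose one of its two curves by an independent fair coin, and put $\bar K(a)=E[K\mid a]$. The marginal law of all the data has Fisher information at most
$$\iota(a)=n\bar K(a)-\kappa_1(L-1).$$
That information is at least $n_1I(a)$, so $\kappa n\le\iota\le Cn$. Also $|\iota'|\le Cn$.

*Step 2: the Bayes error.* Give $a$ a fixed smooth prior density $\pi$, supported in the chosen range, with $\int\pi'^2/\pi<\infty$. Put
$$\ell(a',a)=\operatorname{sign}(a'-a)\Big(2\int f_a\ln\frac{f_a}{f_{a'}}\Big)^{1/2}.$$
By (A1), $\ell$ is smooth and $|\ell|\ge\kappa|a'-a|$ on the compact sets concerned. Taylor's formula therefore gives
$$-\partial_a\ell=\sqrt{I(a)}+\beta(a)\ell+O(\ell^2)$$
with $\beta$ bounded.

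Write $\ell=\ell(\hat a,a)$, so that the Bayes error is $E\ell^2/2$. Let $\Sigma$ be the score of the marginal law. Put $v=\sqrt I/\iota$ and $\mathcal B=E[I/\iota]=O(1/n)$. Integration by parts in $a$ yields
$$E\Big[\ell\Big(v\Sigma+\frac{(\pi v)'}\pi-v\beta\Big)\Big]=\mathcal B+O(E\ell^2/n).$$
The score is centered given $a$, so the factor multiplying $\ell$ has second moment at most $\mathcal B+C/n^2$. If $E\ell^2\le\mathcal B$, the Cauchy–Schwarz inequality gives
$$E\ell^2\,(\mathcal B+C/n^2)\ge(\mathcal B-C/n^2)_+^2.$$
Whether or not $E\ell^2\le\mathcal B$, it follows that
$$E\ell^2\ge\mathcal B-\frac C{n^2}\ge E\frac{I}{n\bar K}+\frac{\kappa L-C}{n^2}.$$

Finally, $K\ge\alpha I$ and $\operatorname{Var}(K\mid a)\le\sum_k(n_k/n)^2\,C/n_k\le C/n$. Hence $E[1/K\mid a]\le1/\bar K+C/n$. The prior mean of $G-I/(2nK)$ is thus at least $(\kappa L-C)/n^2$, and some parameter configuration attains this bound. ∎

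### 3.4 Proof of Theorem 3

*The curvature condition.* Let $w$ be regular and put $\theta=a-b\ne0$. Then
$$s_wq_w/g_b=(\alpha_1+\alpha_2x)e^{\theta x}+\alpha_3+\alpha_4x,\qquad\alpha_2\ne0.$$
By Rolle's theorem, $s_w$ changes sign at most three times.

Some nonzero $v\in\operatorname{span}\{1,x,x^2,e^{\theta x}\}$ changes sign at exactly the same points. If there are at most two such points, take a polynomial. If there are three, take any nonzero element vanishing at them; by Rolle's theorem these zeros are simple and there are no others. Thus $\int s_wvg_b\ne0$.

By (2), $s_w$ integrates to zero against $g_b$, $xg_b$ and $e^{\theta x}g_b\propto f_a$. So $\int s_wx^2g_b\ne0$. Since $\partial_b^2g_b=((x-b)^2-1)g_b$, condition (5) follows.

*The bias of one task.* This is the usual expansion of the profile score (Li et al., 2003; Hahn & Newey, 2004). Let $m$ be the common task size, let a bar denote the mean over $D_k$, and put $l_k(a)=\max_\eta\overline{\ln q_{(a,\eta)}}$.

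The function $\ln q_w$ is continuous in $w$ on $A\times B\times[0,1]$, has envelope $C(1+x^2)$, and is tame near $w^*$. Let $\mathcal E_k$ be the event that its sample means, and those of its derivatives up to order four near $w^*$, are uniformly within a small fixed distance of their expectations. Finite bracketing and moment bounds give $\Pr(\mathcal E_k^c)=O(m^{-p})$ for every $p$.

The parameter $\eta^*$ is identifiable given $a^*$ by Lemma 2, and $J_{\eta\eta}$ is positive definite. So on $\mathcal E_k$, for $a$ in a fixed neighborhood of $a^*$, the maximizer is unique and lies in a region where the criterion is strongly concave in $\eta$. The implicit function theorem gives $|l_k''|\le C$ there. At $a^*$ the maximizer satisfies
$$\hat\eta-\eta^*=J_{\eta\eta}^{-1}\,\overline{\partial_\eta\ln q_{w^*}}+O_{L^p}(1/m)\qquad\text{on }\mathcal E_k.$$

Put $\varphi(x,\eta)=\partial_a\ln q-J_{a\eta}J_{\eta\eta}^{-1}\partial_\eta\ln q$ at $(a^*,\eta)$, with the matrices frozen at $w^*$. Then $\varphi(\cdot,\eta^*)=s_{w^*}$, $E\,\partial_\eta\varphi(X,\eta^*)=0$, and $l_k'(a^*)=\overline{\varphi(\cdot,\hat\eta)}$ on $\mathcal E_k$. Write $J^{ij}$ for the entries of $J_{\eta\eta}^{-1}$. Second-order Taylor expansion gives $\operatorname{Var}(l_k'(a^*)1_{\mathcal E_k})\le C/m$ and
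$$E[l_k'(a^*)1_{\mathcal E_k}]=\frac\mu m+O(m^{-3/2}),\qquad\mu=\sum_{i,j}J^{ij}E\big[\partial_i\varphi\,\partial_j\ln q+\tfrac12\partial_i\partial_j\varphi\big].$$
Differentiate $\int\varphi(x,\eta)q_{(a^*,\eta)}dx=0$ twice, and use (2) and (5). This gives
$$\mu=-\frac12\sum_{i,j}J^{ij}\int s_{w^*}\partial_i\partial_jq=-\frac{1-c^*}2J^{bb}\int s_{w^*}\partial_b^2g_{b^*}\ne0.$$

*The bias of the estimator.* The total profile log-likelihood divided by $n$ is Lipschitz in $a$. At almost every $a$ near $a^*$, its derivative differs from
$$Y=\frac1n\Big[\sum_{x\in D_1}(x-a^*)+m\sum_{k\ge2}l_k'(a^*)1_{\mathcal E_k}\Big]$$
by at most $C|a-a^*|+Y'$, where
$$Y'=\frac Cn\sum_{k\ge2}1_{\mathcal E_k^c}\sum_{x\in D_k}(1+|x|).$$
For the tasks outside $\mathcal E_k$ we used $|\partial_a\ln q_w|\le|x-a|$, which holds for all $\eta$.

We have $EY=(1-\alpha)\mu/m+O(m^{-3/2})$, $\operatorname{Var}Y=O(1/n)$ and $EY'=O(m^{-2})$. If the constant in $C\sqrt n\le L\le n/C$ is large, both $m$ and $n/m^2$ are large. The inequalities of Chebyshev and Markov then give
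$$|Y|-Y'\ge\frac{(1-\alpha)|\mu|}{2m}$$
with probability at least $1/2$.

On that event the profile likelihood is strictly monotone on $|a-a^*|\le\kappa/m$, so its maximizer is at distance at least $\kappa/m$ from $a^*$. The divergence equals $(\hat a-a^*)^2/2$, and $m=(1-\alpha)n/(L-1)$. Hence $G_3\ge\kappa L^2/n^2$. After enlarging $C$, this exceeds $1/(2\alpha n)\ge G_1$. ∎

## 4 Discussion

We have extended the generalization error formula for RSM from two tasks to any number of tasks, for models satisfying (A1)–(A3). With regular tasks and a fixed proportion of target data, each task adds $O(1/n^2)$ to the leading term, and Theorem 2 shows that this cost cannot in general be avoided. Maximum likelihood can pay much more, because the biases of the individual tasks add up before they are squared. The advantage of RSM over single-task learning therefore survives with many small tasks, provided that the estimator is changed.

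Some limits remain. The constants depend on the compact set $S$, and M5 was designed for the analysis rather than for computation. The lower bound is proved only for $d=1$, and the best coefficient of $L/n^2$ is not determined. Discrete data and the classification models used in applications of RSM lie outside our assumptions, and would require counterparts of Lemmas 1 and 2.
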